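\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Small marginals of factor analysis models\\ and Loewner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Suppose that any $2m+1$ variables in a large collection are explained
  exactly by $m$ common factors.  We show that the whole collection is then
  explained by $m$ factors, unless it splits into two groups with a
  cross-covariance matrix of rank less than $m$, or its covariances form a
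  rescaled Loewner matrix.  The last case does occur, and it involves the
  same family of matrices for every $m\ge 2$.  We also find the smallest
  marginals that determine the $m$-factor model near a generic point.  They
  are the smallest ones with positive degrees of freedom, of size about
  $m+\sqrt{2m}$.  The two-factor model is the only exception.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An investigator with many variables and few observations may try to check a
factor analysis model by fitting it to small groups of variables.  For
$m\le 2$ factors this strategy was justified by \citet{DX}, who proved that
the model holds as soon as it holds for all groups of $2m+2$ variables.
They also noted that groups of size $2m+1$ are not enough, for any $m$.
Their example consists of $m+1$ mutually independent pairs of correlated
variables.

That example is very special, and its structure would be visible in the
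correlations.  What, then, do groups of fewer than $2m+2$ variables
determine?  Is their failure confined to degenerate covariance matrices, or
is there another kind of dependence that imitates a factor model on every
small group?  We show that for groups of size $2m+1$ there is exactly one
other kind.

Let
\[
F_{p,m}=\{\Delta+\Gamma\Gamma^\top : \Delta\text{ diagonal and positive
definite},\ \Gamma\in\RR^{p\times m}\}
\]
be the set of covariance matrices of the model with $p$ variables and $m$
factors \citep{AR}.  For $k\le p$, let $F^{(k)}_{p,m}\supseteq F_{p,m}$ be
the set of positive definite $p\times p$ matrices whose $k\times k$
principal submatrices all lie in $F_{k,m}$.  We call a symmetric matrix
$\Sigma=(\sigma_{ij})$ \emph{$m$-separable} if $\{1,\dots,p\}$ can be
partitioned into sets $A$ and $B$, each with at least $m$ elements, such
that the block $\Sigma_{A,B}$ has rank less than $m$.  We say that $\Sigma$
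is of \emph{Loewner type} if there are distinct real numbers
$t_1,\dots,t_p$, the nodes, and vectors $a,b\in\RR^p$ such that
\begin{equation}
  \label{eq:loewner}
  \sigma_{ij}=\frac{b_ia_j-a_ib_j}{t_i-t_j}\qquad\text{for all } i\ne j .
\end{equation}
Up to a rescaling of the variables and the choice of diagonal, these are the
matrices of divided differences that \citet{Lo} used to study monotone
matrix functions.  Note that $m$ does not appear in \eqref{eq:loewner}.

\begin{theorem}
  \label{thm:main}
  Let $m\ge 2$ and $p\ge 2m+3$.  Every $\Sigma\in F^{(2m+1)}_{p,m}$ has at
  least one of the following properties:
  \begin{itemize}
  \item[(i)] $\Sigma$ belongs to $F_{p,m}$;
  \item[(ii)] $\Sigma$ is $m$-separable;
  \item[(iii)] $\Sigma$ is of Loewner type.
  \end{itemize}
  The matrices in $F^{(2m+1)}_{p,m}$ that satisfy neither (i) nor (ii) form
  a set of dimension $4p-6$.
\end{theorem}

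A concrete instance of (iii) is a stationary Gaussian process with
covariance function $1/\cosh(\tau-\tau')$, observed with independent errors
of variance one.  For all $m$ at once, any $2m+1$ observations of this
process follow an exact $m$-factor model, while no $2m+2$ observations do
(Theorem~\ref{thm:sech}).  A Bonferroni combination of tests on groups of
size $2m+1$ thus has no more power than its level against this alternative,
whatever the sample size.

Our second result concerns still smaller groups.  The set $F_{k,m}$ has
positive codimension if and only if $k\ge k_m$, where
\[
k_m=\min\Big\{k>m:\binom{k-m}{2}>m\Big\}=m+\sqrt{2m}+O(1);
\]
see \citet{Le} and \citet[Theorem 2]{DSS}.  The first values are
$k_1,\dots,k_5=4,5,7,8,9$.  Call a size $k$ \emph{generically sufficient}
if, for all $(\Delta,\Gamma)$ outside a proper algebraic subset, the sets
$F^{(k)}_{p,m}$ and $F_{p,m}$ coincide in a neighborhood of
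$\Delta+\Gamma\Gamma^\top$.

\begin{theorem}
  \label{thm:generic}
  Let $m\ge1$ and $p>k_m$.  The smallest generically sufficient size is
  $k_m$ if $m\ne 2$, and it is $k_2+1=6$ if $m=2$.
\end{theorem}

The exception is caused by the Loewner matrices, which contain the generic
two-factor matrices as a subfamily of codimension $p-5$.

Section~\ref{sec:approach} sets up our approach, and
Section~\ref{sec:loewner} describes the marginals of Loewner matrices.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and sharpened for
two factors in Section~\ref{sec:two}.  Section~\ref{sec:generic} contains
the proof of Theorem~\ref{thm:generic}.  In Section~\ref{sec:conclusion} we
discuss related work and show that the bound $p\ge 2m+3$ is needed for
$m\ge3$.

\section{Approach to the problem}
\label{sec:approach}

We write $[p]=\{1,\dots,p\}$, and we abbreviate $A\cup\{i\}$ and
$A\setminus\{i\}$ by $A+i$ and $A-i$.  The submatrix of $\Sigma$ with rows
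$A$ and columns $B$ is $\Sigma_{A,B}$.  It is \emph{off-diagonal} if $A$ and
$B$ are disjoint.  Unless stated otherwise, $\Sigma$ is any real symmetric
$p\times p$ matrix with $p\ge 2m+1$.

A \emph{completion} on $I\subseteq[p]$ is a real symmetric matrix
$\Psi=(\psi_{ij})_{i,j\in I}$ of rank at most $m$ with
$\psi_{ij}=\sigma_{ij}$ for $i\ne j$.  We say that $\Sigma$ is \emph{locally
of rank $m$} if every set of size $2m+1$ has a completion.  All matrices in
$F^{(2m+1)}_{p,m}$ have this property.  Finally, $\Sigma$ is
\emph{$m$-regular} if none of its off-diagonal $m\times m$ minors vanishes.

The first lemma shows that one vanishing minor spreads to a partition of all
the variables.

\begin{lemma}
  \label{lem:sep}
  Let $m\ge2$.  A matrix $\Sigma$ that is locally of rank $m$ is
  $m$-regular if and only if it is not $m$-separable.
\end{lemma}

\begin{proof}
  An $m$-separable matrix is clearly not $m$-regular.  Conversely, suppose
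  that there are disjoint sets $A,B$ of size at least $m$ with
  $\rk(\Sigma_{A,B})<m$, and choose them with $|A\cup B|$ maximal.  Assume
  that some index $e$ lies outside $A\cup B$.  Then $\Sigma_{A+e,B}$ and
  $\Sigma_{A,B+e}$ have rank $m$, so $\Sigma_{A,B}$ has rank $m-1$.  Pick an
  invertible submatrix $\Sigma_{A_0,B_0}$ of $\Sigma_{A,B}$ of size $m-1$.
  It extends to invertible submatrices $\Sigma_{A_0+e,B_0+j}$ and
  $\Sigma_{A_0+i,B_0+e}$ for some $i\in A$ and $j\in B$.  The set
  $A_0\cup B_0\cup\{i,j,e\}$ has $2m+1$ elements, and thus a completion
  $\Psi$.  As $\rk(\Psi)\le m$, we have
  \[
  \det(\Psi_{A_0+i,B_0+j})\det(\Psi_{A_0+e,B_0+e})
  =\det(\Psi_{A_0+i,B_0+e})\det(\Psi_{A_0+e,B_0+j})\neq0 .
  \]
  This contradicts $\rk(\Sigma_{A,B})<m$.  Hence $A\cup B=[p]$.
\end{proof}

Now let $\Sigma$ be $m$-regular, and let $\Psi$ be a completion on a set $I$
with $|I|\ge 2m+1$.  Any $m$ rows of $\Psi$ contain an invertible
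off-diagonal block, and so do any $m$ columns.  Therefore $\Psi$ has rank
exactly $m$, all of its $m\times m$ submatrices are invertible, and
\begin{equation}
  \label{eq:skeleton}
  \psi_{ij}=\Psi_{i,B}\,\Psi_{A,B}^{-1}\,\Psi_{A,j}
  \qquad\text{for all } i,j\in I \text{ and } A,B\subset I
  \text{ with } |A|=|B|=m .
\end{equation}
Taking $i=j$ with $A$, $B$ and $\{i\}$ disjoint, we see that the completion
is unique and depends continuously on $\Sigma$.  This is the classical
identifiability argument; compare \citet{AR} and \citet[Lemma 2]{DX}.

The next lemma adapts the gluing argument of \citet[Lemma 3]{DX} so that it
uses no information on sets of size $2m+2$.

\begin{lemma}
  \label{lem:glue}
  Let $m\ge2$, and let $\Sigma$ be $m$-regular and locally of rank $m$.
  Suppose that $|J|\ge 2m+2$, and that $J-j$ and $J-k$ have completions
  $\Psi$ and $\Psi'$ for two distinct $j,k\in J$.  If
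  $\psi_{ii}=\psi'_{ii}$ for some $i\in J\setminus\{j,k\}$, then $J$ has a
  completion.  This condition holds automatically if $|J|\ge 2m+3$.
\end{lemma}

\begin{proof}
  Let $N=J\setminus\{j,k\}$.  The last claim follows from the uniqueness of
  the completion on $N$.  In general $|N|\ge 2m$, so for each $l\in N-i$
  there are $m$-element sets $A,B\subseteq N-l$ with $A\cap B=\{i\}$.  Then
  \eqref{eq:skeleton} gives $\psi_{ll}=\psi'_{ll}$.  Hence $\Psi$ and
  $\Psi'$ agree on $N\times N$.

  Fix an $m$-element set $B\subset N$, and let $G$ be the $J\times B$ matrix
  that takes its entries from $\Psi$ and $\Psi'$.  By \eqref{eq:skeleton},
  the symmetric rank $m$ matrix $\Phi=G\Psi_{B,B}^{-1}G^\top$ extends both
  $\Psi$ and $\Psi'$.  It remains to show that $\phi_{jk}=\sigma_{jk}$.

  Let $\Psi''$ be the completion on a set $I\subset J$ of size $2m+1$ that
  contains $B\cup\{j,k\}$.  Given $h\in B$, split $I-h$ into two $m$-element
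  sets $A'$ and $B'$ with $j,k\in A'$, as we may because $m\ge2$.  The
  submatrices of $\Phi$ and $\Psi''$ with rows $A'+h$ and columns $B'+h$ are
  singular, they agree outside position $(h,h)$, and they contain the
  invertible block $\Sigma_{A',B'}$.  Thus $\phi_{hh}=\psi''_{hh}$.  It
  follows that $\Psi''_{I,B}=G_{I,B}$, and \eqref{eq:skeleton} yields
  $\phi_{jk}=\psi''_{jk}=\sigma_{jk}$.
\end{proof}

When completions fail to fit together, we will compare their kernels
instead.  Let $\Sigma$ be $m$-regular, and let $\Psi$ be a completion on a
set $I$ of size $2m+1$.  Arrange a basis of the kernel of $\Psi$ as the
columns of a $(2m+1)\times(m+1)$ matrix.  Its rows are points in the
projective space $\PP^m$, indexed by $I$ and defined up to a projective
transformation.  We call them the \emph{dual configuration} $X_I$.  This is
the Gale transform of the factor loadings \citep{EP}.  Since any $m$ columns
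of $\Psi$ are independent, a non-zero vector in the kernel has at most $m$
zero entries.  Hence the points of $X_I$ are in \emph{general position},
that is, any $m+1$ of them are linearly independent.

Put $\nu_d(t)=(1,t,\dots,t^d)^\top$ and $\nu_d(\infty)=(0,\dots,0,1)^\top$.
A \emph{rational normal curve} in complex projective space $\PP^m$ is the
image of a map $t\mapsto G\nu_m(t)$, $t\in\PP^1$, with $G$ invertible.  We
need two classical facts; see \citet[Chapter 4, Section 3]{GH}.
\begin{itemize}
\item[(R1)] Any $m+3$ points in general position in $\PP^m$ lie on exactly
  one rational normal curve.  The parameter $t$ on the curve is unique up to
  a M\"obius transformation.
\item[(R2)] (Castelnuovo's lemma.)  If $2m+3$ points in general position in
  $\PP^m$ impose at most $2m+1$ independent linear conditions on quadratic
  forms, then they lie on a rational normal curve.
\end{itemize}

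\section{Loewner matrices}
\label{sec:loewner}

With $T=\diag(t_1,\dots,t_p)$, a representation \eqref{eq:loewner} exists if
and only if the skew-symmetric matrix $T\Sigma-\Sigma T$ has rank at most
two.  The right-hand side of \eqref{eq:loewner} does not change when one
element of $SL_2(\RR)$ is applied to all pairs $(a_i,b_i)$.  If $\Sigma$ is
$m$-regular, then none of these pairs is zero.  We may then arrange that all
$a_i$ are non-zero and write, with $s_i=b_i/a_i$,
\begin{equation}
  \label{eq:divided}
  \sigma_{ij}=a_ia_j\,\frac{s_i-s_j}{t_i-t_j},\qquad i\neq j .
\end{equation}

Fitting a factor model to such a matrix is a problem of rational
interpolation.  The link between interpolation and the rank and definiteness
of Loewner matrices is well known \citep{Lo,Do,AA}.  In particular,
\citet{Bo} expresses interpolation of minimal degree as the completion of a
matrix with unspecified diagonal.  We include a proof of the version that we
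need.

\begin{lemma}
  \label{lem:interp}
  Let $m\ge1$, and let $\Sigma$ be $m$-regular and of the form
  \eqref{eq:divided}.  For each set $I$ of size $2m+1$ there is a unique
  real rational function $r_I$ of degree at most $m$ with $r_I(t_i)=s_i$ for
  all $i\in I$.  Moreover, the following hold.
  \begin{itemize}
  \item[(i)] The set $I$ has a completion, with diagonal entries
    $a_i^2r_I'(t_i)$, and $X_I$ lies on a rational normal curve.
  \item[(ii)] $\Sigma_{I,I}\in F_{2m+1,m}$ if and only if $r_I$ maps the
    upper half-plane into itself and $a_i^2r_I'(t_i)<\sigma_{ii}$ for all
    $i\in I$.
  \item[(iii)] The set $[p]$ has a completion if and only if all $r_I$ are
    equal.
  \end{itemize}
\end{lemma}

\begin{proof}
  If $r=P/Q$ for polynomials of degree at most $d$, then
  \begin{equation}
    \label{eq:bezout}
    \frac{r(x)-r(y)}{x-y}=\frac{\nu_{d-1}(x)^\top H\,\nu_{d-1}(y)}{Q(x)Q(y)}
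  \end{equation}
  for a symmetric $d\times d$ matrix $H$, the Bezoutian of $P$ and $Q$.  For
  $x=y$ the left-hand side is read as $r'(x)$.

  The $2m+1$ linear equations $P(t_i)=s_iQ(t_i)$, $i\in I$, have a non-zero
  solution in real polynomials of degree at most $m$, and necessarily
  $Q\ne0$.  Suppose that $Q$ vanishes at exactly $z\ge1$ of these nodes.
  Then so does $P$, and $P/Q$ has degree at most $m-z$ and takes the value
  $s_i$ at the other nodes.  Consider an off-diagonal $m\times m$ submatrix
  of $\Sigma_{I,I}$ that omits one of the $z$ exceptional indices.  By
  \eqref{eq:bezout}, its rank is at most $(m-z)+(z-1)<m$, a contradiction.
  So $Q$ vanishes at no node in $I$, and $r_I=P/Q$ interpolates.  It is
  unique because the difference of two interpolants has a numerator of
  degree at most $2m$.

  (i) Put $\alpha_i=a_i/Q(t_i)$.  By \eqref{eq:bezout}, the entries
  $\psi_{ij}=\alpha_i\alpha_j\nu_{m-1}(t_i)^\top H\nu_{m-1}(t_j)$ form a
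  completion with the stated diagonal.  Let
  $\pi_i=\prod_{j\in I-i}(t_i-t_j)$.  By Lagrange interpolation,
  $\sum_{i\in I}f(t_i)/\pi_i=0$ for all polynomials $f$ of degree at most
  $2m-1$.  Hence the kernel of $\Psi$ consists of the vectors
  $(f(t_i)/(\alpha_i\pi_i))_{i\in I}$ with $\deg f\le m$, and $X_I$ consists
  of the points $\nu_m(t_i)$.

  (ii) Since the completion is unique, we only have to decide when it is
  positive semi-definite.  If it is, then $H$ is positive definite, and
  \eqref{eq:bezout} with $y=\bar x$ shows that $r_I$ preserves the upper
  half-plane.  Conversely, a real rational function with this property has
  the form
  \begin{equation}
    \label{eq:pick}
    r(t)=c+\rho_0t+\sum_{l}\frac{\rho_l}{\xi_l-t},
    \qquad c,\xi_l\in\RR,\quad \rho_0,\rho_l\ge0
  \end{equation}
  \citep{Do}, and each term contributes a positive semi-definite matrix of
  divided differences.

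  (iii) If all $r_I$ are equal, then \eqref{eq:bezout} gives a completion on
  $[p]$.  Conversely, suppose that $[p]$ has a completion.  If
  $|I\cap I'|=2m$, then (i) shows that $r_I-r_{I'}$ has $2m$ double zeros,
  so it vanishes.  Any two sets are linked by a chain of such exchanges.
\end{proof}

Lemma~\ref{lem:interp}(ii) says which $m$-regular matrices of Loewner type
belong to $F^{(2m+1)}_{p,m}$.  Among these matrices, membership is an
\emph{open} condition, because the completions vary continuously and have
constant rank.  We now show that it can hold for all $m$ simultaneously.

\begin{theorem}
  \label{thm:sech}
  Let $\tau_1,\dots,\tau_p$ be distinct real numbers, and define
  \[
  \sigma_{ii}=2,\qquad \sigma_{ij}=\frac1{\cosh(\tau_i-\tau_j)}\quad(i\ne j).
  \]
  Then $\Sigma$ is positive definite and of Loewner type, and none of its
  off-diagonal minors vanishes.  A principal submatrix of size $k$ belongs
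  to $F_{k,m}$ if and only if $k\le 2m+1$.
\end{theorem}

\begin{proof}
  With $y_i=e^{2\tau_i}$ we have
  $1/\cosh(\tau_i-\tau_j)=2\sqrt{y_iy_j}/(y_i+y_j)$.  So $\Sigma$ is the
  identity plus a rescaled Cauchy matrix.  By Cauchy's determinant formula,
  all minors of the latter are non-zero and its principal minors are
  positive.  This gives positive definiteness and the claim on minors, and
  it excludes membership in $F_{k,m}$ for $k\ge 2m+2$.  Moreover,
  \eqref{eq:divided} holds with $a_i=\sqrt{2y_i}$, $s_i=y_i$ and
  $t_i=y_i^2$.

  As we may add further points $\tau_i$, it remains to treat a set $I$ of
  size $2m+1$ with $m\ge1$.  We interpolate the square root as in
  \citet{Ne}.  Define polynomials $P$ and $Q$, both of degree $m$ and with
  positive coefficients, by
  \[
  \prod_{j\in I}(y_j+y)=P(y^2)+yQ(y^2).
  \]
  Setting $y=-y_i$ shows that $r_I=P/Q$.  In terms of
  $\beta(y)=\prod_{j\in I}(y_j-y)/(y_j+y)$, we have
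  $r_I(y^2)=y(1+\beta(y))/(1-\beta(y))$.  Differentiation at $y=y_i$ gives
  \[
  a_i^2r_I'(t_i)=1+2y_i\beta'(y_i)
  =1-\prod_{j\in I-i}\tanh(\tau_j-\tau_i)<2=\sigma_{ii}.
  \]
  Taking $y$ on the imaginary axis, we find for $\omega>0$ that
  \[
  r_I(-\omega^2)=\omega\cot\theta(\omega),\qquad
  \theta(\omega)=\sum_{j\in I}\arctan(\omega/y_j).
  \]
  The function $\theta$ increases from $0$ to $(2m+1)\pi/2$, so it takes the
  values $\pi,\dots,m\pi$ at points $\omega_1,\dots,\omega_m$.  Hence the
  poles of $r_I$ are the $m$ real numbers $-\omega_l^2$, and the residues
  $-2\omega_l^2/\theta'(\omega_l)$ are negative.  Since $r_I$ is finite at
  infinity, it has the form \eqref{eq:pick}, and Lemma~\ref{lem:interp}(ii)
  applies.
\end{proof}

The example of \citet{DX} is a limit of these matrices.  It is obtained with
$p=2m+2$, $\tau_i=iR$ and $\tau_{m+1+i}=iR+1/R$ for $i\in[m+1]$, as
$R\to\infty$.

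\begin{lemma}
  \label{lem:dim}
  For $p\ge5$, the matrices of Loewner type form a set of dimension $4p-6$.
  So does the image of any non-empty open set of parameters
  $(t,a,b,\sigma_{11},\dots,\sigma_{pp})$.
\end{lemma}

\begin{proof}
  The parametrization is a rational map on $\RR^{4p}$, so it suffices to
  show that its generic fibers have dimension six.  By
  Theorem~\ref{thm:sech}, generic parameters give a $2$-regular matrix.
  Writing out that a $4\times4$ Pfaffian of $T\Sigma-\Sigma T$ vanishes, we
  obtain
  \[
  \frac{(t_i-t_j)(t_k-t_l)}{(t_i-t_k)(t_j-t_l)}
  =\frac{\sigma_{ik}\sigma_{jl}-\sigma_{il}\sigma_{jk}}
        {\sigma_{ij}\sigma_{kl}-\sigma_{il}\sigma_{jk}} .
  \]
  Thus $\Sigma$ determines the cross-ratios of the nodes, and hence the
  nodes up to a M\"obius transformation.  Conversely, such a transformation
  only rescales the rows and columns of $T\Sigma-\Sigma T$, so every one
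  that keeps the nodes finite is allowed.  Given the nodes, $(a,b)$ is
  determined up to $SL_2(\RR)$.  The fiber has dimension $3+3$.
\end{proof}

\section{Marginals of size $2m+1$}
\label{sec:main}

Until the end of the proof of Theorem~\ref{thm:algebraic}, we assume that
$m\ge2$ and that $\Sigma$ is $m$-regular and locally of rank $m$.  A set of
size $2m+2$ without a completion will be called \emph{critical}.  By
Lemma~\ref{lem:glue}, critical sets have the following exchange property.
\begin{itemize}
\item[(E)] If a set of size $2m+3$ contains a critical set, then all but at
  most one of its subsets of size $2m+2$ are critical.
\end{itemize}
The key observation is that the dual configurations within a critical set
fit together, precisely because the completions do not.

\begin{lemma}
  \label{lem:critical}
  For every critical set $J$ there is a configuration $X_J$ of vectors
  $x_i\in\RR^{m+1}$, $i\in J$, with the following properties.
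  \begin{itemize}
  \item[(i)] For each $j\in J$, deleting $x_j$ leaves the dual configuration
    $X_{J-j}$.  In particular, $X_J$ is in general position.
  \item[(ii)] There are non-zero numbers $c_i$ with
    $\sum_{i\in J}c_ix_ix_i^\top=0$.  Thus a quadratic form that vanishes
    at $2m+1$ points of $X_J$ also vanishes at the last one.
  \item[(iii)] If $X_J$ lies on a rational normal curve, with finite real
    parameters $t_i$, then the matrix $((t_i-t_j)\sigma_{ij})_{i,j\in J}$
    has rank at most two.
  \end{itemize}
\end{lemma}

\begin{proof}
  Let $S=\Sigma_{J,J}$, and let $\Psi^j$ be the completion on $J-j$.  For
  $i\ne j$, let $\ell_i^j\subset\RR^2$ be the line through the origin with
  slope $\delta_i^j=\sigma_{ii}-\psi^j_{ii}$.  Let $\ell^j_j$ be the
  vertical axis.  As $J$ is critical, Lemma~\ref{lem:glue} shows that for
  each fixed $i$ the lines $\ell_i^j$, $j\in J$, are pairwise distinct.

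  Consider the graph of $S$ and its subspaces
  \[
  L=\big\{(u_i,(Su)_i)_{i\in J}:u\in\RR^J\big\}\subset(\RR^2)^J,
  \qquad L_j=L\cap\prod_{i\in J}\ell_i^j .
  \]
  A vector $u$ gives an element of $L_j$ if and only if $u_j=0$ and
  $\Psi^ju_{J-j}=0$.  Hence $\dim L=2m+2$ and $\dim L_j=m+1$.

  Relabel so that $1,2,3\in J$.  For each $i$, choose a basis $e_i,f_i$ of
  $\RR^2$ with $e_i\in\ell_i^1$, $f_i\in\ell_i^2$ and $e_i+f_i\in\ell_i^3$.
  We identify a pair $(v,w)\in\RR^J\times\RR^J$ with the element
  $(v_ie_i+w_if_i)_{i\in J}$ of $(\RR^2)^J$.  Then $L_1=W_1\times\{0\}$ and
  $L_2=\{0\}\times W_2$ for two subspaces of dimension $m+1$.  Comparing
  dimensions gives $L=W_1\times W_2$.  It follows that
  $L_3=\{(w,w):w\in W_1\cap W_2\}$.  This space also has dimension $m+1$, so
  $W_1=W_2=:W$ and
  \begin{equation}
    \label{eq:WW}
    L=W\times W .
  \end{equation}
  Let $X$ be a matrix whose columns are a basis of $W$, and let $x_i^\top$
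  be its rows.

  (i) Let $j\neq2$.  Each line $\ell_i^j$ is spanned by a vector
  $e_i+\lambda_i^jf_i$.  With $\Lambda_j=\diag(\lambda^j_i:i\in J)$ we have
  $L_j=\{(v,\Lambda_jv):v\in W,\ \Lambda_jv\in W\}$.  Since
  $\dim L_j=\dim W$, this forces
  \begin{equation}
    \label{eq:Lambda}
    \Lambda_jW\subseteq W .
  \end{equation}
  Let $\varepsilon_i$ be the first coordinate of $e_i+\lambda^j_if_i$, which
  is non-zero for $i\ne j$.  The kernel of $\Psi^j$ is then
  $\{(\varepsilon_iv_i)_{i\in J-j}:v\in W\}$.  So $X_{J-j}$ is represented
  by the vectors $\varepsilon_ix_i$, $i\ne j$.  For $j=2$, use the first
  coordinates of the $f_i$ instead.

  (ii) If $z,z'\in L$ are given by $u,u'\in\RR^J$, then
  \begin{equation}
    \label{eq:symplectic}
    \sum_{i\in J}\det(z_i,z_i')=u^\top Su'-(Su)^\top u'=0 .
  \end{equation}
  Take $z=(v,0)$ and $z'=(0,w)$, and put $c_i=\det(e_i,f_i)\neq0$.  We
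  obtain $\sum_ic_iv_iw_i=0$ for all $v,w\in W$, as required.

  (iii) Let $T=\diag(t_i:i\in J)$.  By assumption, the complexification of
  $W$ consists of the vectors $(\alpha_if(t_i))_{i\in J}$ with
  $\deg f\le m$, for some non-zero $\alpha_i$.  Hence
  $W_0=\{w\in W:Tw\in W\}$ has dimension at least $m$.  Take an element of
  $W_0\times W_0\subseteq L$, given by $u\in\RR^J$, and multiply its $i$-th
  component by $t_i$ for every $i$.  By \eqref{eq:WW} the result is again in
  $L$, which means that $STu=TSu$.  So the kernel of $TS-ST$ has dimension
  at least $2m$.
\end{proof}

Configurations with property (ii) are classically called self-associated
\citep{EP}.  They need not lie on a rational normal curve, but one further
variable forces them to.

\begin{lemma}
  \label{lem:curve}
  If $m=2$ or $p\ge2m+3$, then $X_J$ lies on a rational normal curve for
  every critical set $J$.
\end{lemma}

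\begin{proof}
  For $m=2$, the smooth conic through five points of $X_J$ contains the
  sixth by Lemma~\ref{lem:critical}(ii).  Otherwise choose $e\notin J$, and
  let $J^*$ be the set of all $j\in J$ for which $J-j+e$ is critical.  By
  (E), $J^*$ misses at most one element of $J$.

  Let $j\in J^*$.  Both $X_J$ and $X_{J-j+e}$ restrict to $X_{J-j}$.  After
  a projective transformation, $X_{J-j+e}$ therefore consists of the points
  $x_i$, $i\in J-j$, and one more point $x_e^j$.  Let $k$ be another element
  of $J^*$.  Both $X_{J-j+e}$ and $X_{J-k+e}$ restrict to $X_{J-j-k+e}$, so
  some projective transformation maps $x_e^j$ to $x_e^k$ and fixes $x_i$ for
  all $i\in J-j-k$.  These are $2m\ge m+2$ points in general position, so
  the transformation is the identity.  Thus $x_e=x_e^j$ does not depend on
  $j$.

  Any $m+1$ elements of $J+e$ lie in $J-j+e$ for some $j\in J^*$.  Hence the
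  $2m+3$ points $x_i$, $i\in J+e$, are in general position.  Fix $j\in J^*$.
  By Lemma~\ref{lem:critical}(ii), applied to $J$ and to $J-j+e$, a
  quadratic form that vanishes at the $2m+1$ points indexed by $J-j$ also
  vanishes at $x_j$ and at $x_e$.  Now (R2) applies.
\end{proof}

The parameters on these curves will be the nodes in \eqref{eq:loewner}.

\begin{theorem}
  \label{thm:algebraic}
  Let $m\ge2$, and let $\Sigma$ be $m$-regular and locally of rank $m$.
  Suppose that $m=2$ or $p\ge2m+3$.  Then $[p]$ has a completion or $\Sigma$
  is of Loewner type.
\end{theorem}

\begin{proof}
  If there is no critical set, then Lemma~\ref{lem:glue} and induction on
  the size show that every set has a completion.  So let $J_0$ be critical.
  We may assume that $1,2,3\in J_0$ and $\sigma_{12}\ne0$.

  For each critical set $J\supset\{1,2,3\}$, Lemma~\ref{lem:curve} and (R1)
  provide distinct parameters $t_i^J\in\PP^1$, $i\in J$, which become unique
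  when we require $t_i^J=i$ for $i=1,2,3$.  They lie in
  $\RR\cup\{\infty\}$, since their complex conjugates are also parameters
  for the real configuration $X_J$.  If two such sets $J,J'$ differ in one
  element, then $X_J$ and $X_{J'}$ both restrict to $X_{J\cap J'}$.  As
  $2m+1\ge m+3$, (R1) gives
  \begin{equation}
    \label{eq:agree}
    t^J_i=t^{J'}_i\qquad\text{for all } i\in J\cap J' .
  \end{equation}

  For $i\in J_0$ put $t_i=t_i^{J_0}$.  Let $D=J_0\setminus\{1,2,3\}$, which
  has at least three elements.  For $e\notin J_0$, property (E) shows that
  $J_0-j+e$ is critical for all but at most one $j\in D$.  We put
  $t_e=t_e^{J_0-j+e}$ for any such $j$.  By \eqref{eq:agree}, the choice of
  $j$ does not matter.

  We claim that any two indices $e,f\in[p]$ lie in a critical set
  $J\supset\{1,2,3\}$ with $t_i^J=t_i$ for all $i\in J$.  If both are in
  $J_0$, take $J=J_0$.  If only $f$ is in $J_0$, take a critical set
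  $J_0-j+e$ with $j\in D-f$.  If neither is in $J_0$, choose $j\in D$ such
  that $J_0-j+e$ and $J_0-j+f$ are both critical.  By (E), there is then a
  $k\in D-j$ such that $J=J_0-j-k+e+f$ is critical.  This set differs in one
  element from each of the previous two.  In all cases the claim follows
  from \eqref{eq:agree}.

  In particular, $t_1,\dots,t_p$ are distinct.  Apply a real M\"obius
  transformation that makes them all finite, and put
  $z_{ij}=(t_i-t_j)\sigma_{ij}$.  By the claim and
  Lemma~\ref{lem:critical}(iii), the skew-symmetric matrix $(z_{ij})$ has
  rank at most two on each set $\{1,2,e,f\}$.  Hence
  \[
  z_{12}z_{ef}=z_{1e}z_{2f}-z_{2e}z_{1f}\qquad\text{for all } e,f\in[p].
  \]
  This is \eqref{eq:loewner} with $a_i=z_{2i}$ and $b_i=z_{1i}/z_{12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose that $\Sigma\in F^{(2m+1)}_{p,m}$ satisfies neither (ii) nor
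  (iii).  It is $m$-regular by Lemma~\ref{lem:sep}, so $[p]$ has a
  completion $\Psi$ by Theorem~\ref{thm:algebraic}.  If $|I|=2m+1$, then by
  uniqueness $\Psi_{I,I}$ is the low-rank part in a representation of
  $\Sigma_{I,I}\in F_{2m+1,m}$.  Therefore $\psi_{ii}<\sigma_{ii}$ for all
  $i$, and $\Psi_{B,B}$ is positive definite for $|B|=m$.  By
  \eqref{eq:skeleton} with $A=B$, the matrix $\Psi$ is positive
  semi-definite.  Thus $\Sigma\in F_{p,m}$.

  The matrices satisfying neither (i) nor (ii) are therefore of Loewner
  type.  By the openness noted after Lemma~\ref{lem:interp}, they include
  all matrices of Loewner type that are close to the one in
  Theorem~\ref{thm:sech}.  Lemma~\ref{lem:dim} now gives the dimension.
\end{proof}

\section{Two-factor models}
\label{sec:two}

With two factors, all three cases of Theorem~\ref{thm:main} belong to one
family.  The off-diagonal $2\times2$ minors are known as \emph{tetrads}.
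The \emph{pentad} of \citet{Ke} on the indices $1,\dots,5$ is
\[
\frac1{10}\sum_{\pi\in S_5}\sgn(\pi)\,
\sigma_{\pi(1)\pi(2)}\sigma_{\pi(2)\pi(3)}\sigma_{\pi(3)\pi(4)}
\sigma_{\pi(4)\pi(5)}\sigma_{\pi(5)\pi(1)} .
\]
Its complex zero set is the closure of the set of symmetric $5\times5$
matrices that are diagonal plus rank at most two \citep[Theorem 7 and
Example 12]{DSS}.  Recall also that $\dim F_{p,2}=3p-1$ for $p\ge5$.

\begin{theorem}[$m=2$]
  \label{thm:two}
  Let $p\ge5$.
  \begin{itemize}
  \item[(i)] All pentads of a matrix of Loewner type vanish.  Conversely, a
    real symmetric matrix with all pentads zero and no tetrad zero is of
    Loewner type.
  \item[(ii)] Every matrix in $F^{(5)}_{p,2}$ is a limit of matrices of
    Loewner type, and $\dim F^{(5)}_{p,2}=4p-6$.
  \item[(iii)] If $p\ge6$, then every $2$-regular matrix in $F_{p,2}$ is a
    limit of matrices in $F^{(5)}_{p,2}\setminus F_{p,2}$.
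  \end{itemize}
\end{theorem}

\begin{proof}
  (i) The first claim holds for $2$-regular matrices by
  Lemma~\ref{lem:interp}(i), and these are dense among the matrices of
  Loewner type.  For the converse, each $5\times5$ principal submatrix is a
  limit of complex matrices that are diagonal plus rank two.  By
  \eqref{eq:skeleton}, the rank two parts converge to a real completion.  So
  $\Sigma$ is locally of rank two, and by Theorem~\ref{thm:algebraic} it
  remains to consider the case where $[p]$ has a completion.  Write it as
  $GHG^\top$ with $G\in\RR^{p\times2}$ and $H$ symmetric.  The rows of $G$
  are pairwise independent.  After a change of basis they equal
  $\alpha_i(1,t_i)$ with distinct $t_i$.  Then
  \begin{equation}
    \label{eq:two-loewner}
    (t_i-t_j)\sigma_{ij}=\alpha_i\alpha_j\,\nu_2(t_i)^\top Z\,\nu_2(t_j)
  \end{equation}
  for a skew-symmetric $3\times3$ matrix $Z$.  Since $\rk(Z)\le2$, the
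  matrix $\Sigma$ is of Loewner type.

  (ii) We show by induction on the size that every principal submatrix of
  $\Sigma\in F^{(5)}_{p,2}$ is such a limit.  Those of size at most five
  have two factors.  We may perturb their loadings to be pairwise
  independent and use \eqref{eq:two-loewner}.  In the induction step it is
  enough to consider $\Sigma$ itself.  By (i) and Lemma~\ref{lem:sep}, we
  may assume that there is a partition $[p]=A\cup B$ with $|A|,|B|\ge2$ and
  $\rk(\Sigma_{A,B})\le1$.  Then there are $g\in A$, $h\in B$ and
  $\kappa\ne0$ with
  \begin{equation}
    \label{eq:split}
    \sigma_{ij}=\kappa\,\sigma_{ih}\sigma_{gj},\qquad i\in A,\ j\in B .
  \end{equation}
  The induction hypothesis applies to $A+h$ and $B+g$.  By continuity, it
  suffices to take two matrices of Loewner type on these sets, to join their
  blocks on $A$ and $B$ by the rule \eqref{eq:split}, and to show that the
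  result is a limit of matrices of Loewner type.

  In the first matrix we may assume that $(a_h,b_h)\neq0$, and then
  normalize to $(a_h,b_h)=(0,-1)$ and $t_h=0$.  This gives
  $\sigma_{ih}=a_i/t_i$.  Replacing $(t_i,a_i,b_i)$ by
  $(-1/t_i,a_i/t_i,b_i/t_i)$ yields a representation \eqref{eq:loewner} of
  the block on $A$ in which $a_i=\sigma_{ih}$.  In the same way, and after a
  rescaling of $(a,b)$, the block on $B$ has a representation with
  $a_j=\kappa\sigma_{gj}$.  For all $j\in B$, now replace $t_j$ by $t_j+R$
  and $b_j$ by $b_j+Ra_j$.  The two blocks do not change, and for $i\in A$
  and $j\in B$ formula \eqref{eq:loewner} gives
  \[
  \frac{b_ia_j-a_ib_j-Ra_ia_j}{t_i-t_j-R}\longrightarrow a_ia_j
  =\kappa\,\sigma_{ih}\sigma_{gj}\qquad\text{as } R\to\infty .
  \]
  This completes the induction.  The dimension follows from
  Lemma~\ref{lem:dim}, Theorem~\ref{thm:sech} and the openness noted after
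  Lemma~\ref{lem:interp}.

  (iii) By (i), the matrix has the form \eqref{eq:divided}.  By
  Lemma~\ref{lem:interp}(iii), $s_p=r_{[5]}(t_p)$.  Change $s_p$ slightly.
  By openness the new matrix is still in $F^{(5)}_{p,2}$.  Its interpolants
  are no longer all equal, so it is not in $F_{p,2}$.
\end{proof}

Part (i) shows that a single non-zero pentad rules out case (iii) of
Theorem~\ref{thm:main}, regardless of the number of factors.

\begin{corollary}
  \label{cor:pentad}
  Let $m\ge3$ and $p\ge2m+3$.  Suppose that the positive definite matrix
  $\Sigma$ is not $m$-separable and has at least one non-zero pentad.  Then
  $\Sigma\in F_{p,m}$ if and only if $\Sigma\in F^{(2m+1)}_{p,m}$.
\end{corollary}

\section{Generic covariance matrices}
\label{sec:generic}

We prove Theorem~\ref{thm:generic} by comparing normal spaces.  For
$\Gamma\in\RR^{p\times m}$ and $I\subseteq[p]$, let $N_I$ be the space of
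symmetric $p\times p$ matrices $\Omega$ that have zero diagonal, vanish
outside $I\times I$, and satisfy $\Omega\Gamma=0$.  Among the symmetric
$I\times I$ matrices with the trace inner product, $N_I$ is the orthogonal
complement of the image of the differential of
$(\Delta,\Gamma)\mapsto(\Delta+\Gamma\Gamma^\top)_{I,I}$.

\begin{lemma}
  \label{lem:normal}
  If $m\ge3$ and $p>k_m$, then $N_{[p]}=\sum_{j=1}^pN_{[p]-j}$ for generic
  $\Gamma$.
\end{lemma}

\begin{proof}
  Let $q=p-m$.  The assumption $p-1\ge k_m$ gives $\binom{q-1}2\ge m+1$.
  Therefore
  \[
  q\ge5\qquad\text{and}\qquad q\le p\le\binom q2 .
  \]
  Suppose that $\Gamma$ has rank $m$.  Let $V$ be a $p\times q$ matrix whose
  columns span the kernel of $\Gamma^\top$, and let $v_i^\top$ be its rows.
  Each symmetric $\Omega$ with $\Omega\Gamma=0$ equals $VMV^\top$ for a
  unique symmetric $q\times q$ matrix $M$.  This identifies $N_{[p]}$ and
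  $N_{[p]-j}$ with
  \begin{align*}
    \mathcal Q&=\{M: v_i^\top Mv_i=0\text{ for all } i\},\\
    \mathcal Q_j&=\{M: Mv_j=0\text{ and }v_i^\top Mv_i=0
    \text{ for all } i\ne j\}.
  \end{align*}
  It suffices to find one $V$ of rank $q$ such that the $p$ equations for
  $\mathcal Q$ are independent, the $q+p-1$ equations for each
  $\mathcal Q_j$ are independent, and $\mathcal Q=\sum_j\mathcal Q_j$.
  Indeed, near the corresponding $\Gamma$ all these spaces then have bases
  that depend rationally on $\Gamma$, and the dimension of the sum can drop
  only on a proper algebraic subset.

  We use vectors indexed by pairs, as in the dimension count of
  \citet[Theorem 2]{DSS}.  Let $e_1,\dots,e_q$ be the standard basis of
  $\RR^q$, and let $\mathbf 1$ be its sum.  A quadratic form $M$ vanishes at
  all $\binom q2$ vectors $e_a+e_b$, $a<b$, if and only if
  $M_{ab}=-(M_{aa}+M_{bb})/2$ for $a\ne b$.  These forms make up a space
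  $\mathcal R$ of dimension $q$, parametrized by the diagonal $d$ of $M$.
  For $M\in\mathcal R$, the condition $M(e_a+e_b)=0$ says that $d_a=d_b$ and
  $d_c=-d_a$ for all $c\ne a,b$.  Its solutions are the multiples of
  \[
  d^{ab}=2(e_a+e_b)-\mathbf 1 .
  \]
  Now $q=\binom{q+1}2-\binom q2$ and
  $1=\binom{q+1}2-\big(q+\binom q2-1\big)$.  So both kinds of systems of
  equations are independent when all $\binom q2$ vectors are used.

  Choose $v_1,\dots,v_p$ to be $p$ of these vectors that span $\RR^q$.  The
  equations for $\mathcal Q$ and $\mathcal Q_j$ are subsystems of the above,
  and hence independent.  The linear map
  $v\mapsto2v-\frac12(\mathbf 1^\top v)\mathbf 1$ sends $e_a+e_b$ to
  $d^{ab}$.  Its eigenvalues are $2$ and $2-q/2$, so it is invertible
  because $q\ne4$.  Thus the $d^{ab}$ of the chosen pairs span $\RR^q$, and
  $\mathcal R\subseteq\sum_j\mathcal Q_j$.  Finally, let $M\in\mathcal Q$.
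  By the independence of the full system for $v_1$, some
  $M'\in\mathcal Q_1$ takes the same values as $M$ at all vectors $e_a+e_b$
  that were not chosen.  Then $M-M'\in\mathcal R$, and so
  $M\in\sum_j\mathcal Q_j$.
\end{proof}

The excluded value $q=4$ is the one that arises in the step from five to six
variables with two factors.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
  Let $\Sigma_0=\Delta+\Gamma\Gamma^\top$ with $(\Delta,\Gamma)$ generic.
  If $k<k_m$, then $F_{k,m}$ has full dimension, and its parametrization is
  a submersion at generic points.  So $F^{(k)}_{p,m}$ contains a
  neighborhood of $\Sigma_0$, whereas $F_{p,m}$ has empty interior.  Thus no
  size below $k_m$ is generically sufficient.

  For $m=1$ and $m=2$, the sizes $4=k_1$ and $6$ are sufficient at every
  point by \citet[Theorem 1]{DX}.  For $m=2$, size five is not generically
  sufficient by Theorem~\ref{thm:two}(iii).

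  Now let $m\ge3$ and $k=k_m$.  Applying Lemma~\ref{lem:normal} to all
  subsets of size greater than $k$, we obtain $N_{[p]}=\sum_{|I|=k}N_I$.  By
  genericity, each $(\Sigma_0)_{I,I}$ is a smooth point of the Zariski
  closure of $F_{k,m}$, and the tangent space there is the image of the
  differential of the parametrization.  Hence $N_I$ is spanned by gradients
  of polynomials in $\Sigma_{I,I}$ that vanish on $F_{k,m}$.  We can
  therefore select $\dim N_{[p]}$ polynomials that vanish on $F^{(k)}_{p,m}$
  and have independent gradients at $\Sigma_0$.  Near $\Sigma_0$, their
  common zeros form a manifold $\mathcal M$ of codimension $\dim N_{[p]}$,
  and
  \[
  F_{p,m}\subseteq F^{(k)}_{p,m}\subseteq\mathcal M .
  \]
  The differential of the parametrization of $F_{p,m}$ has rank
  $\dim\mathcal M$ at $(\Delta,\Gamma)$.  So the parametrization is a
  submersion to $\mathcal M$ at this point, and $F_{p,m}$ contains a
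  neighborhood of $\Sigma_0$ in $\mathcal M$.  The three sets thus coincide
  near $\Sigma_0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Earlier finiteness theorems for factor analysis concern marginals of size
$2m+2$ or larger.  Besides the theorem of \citet{DX}, these are the result
of \citet{Dr} that some size, depending only on $m$, determines the Zariski
closure of the model, and the result of \citet{BD} that pentads and
off-diagonal $3\times3$ minors generate the ideal of the two-factor model.
Our theorems describe what happens below this range.  In particular,
Theorem~\ref{thm:two}(i) identifies what the pentads define without the
minors, away from vanishing tetrads.  Kernels of the form \eqref{eq:loewner}
are also known as integrable kernels \citep{IIKS}.  The pentads thus
recognize such kernels without knowledge of the nodes.

That Loewner matrices have low-rank completions on small sets is a
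consequence of classical interpolation theory.  The point of
Theorem~\ref{thm:main} is the converse, in which the nodes and the
interpolation problem are recovered from the rank conditions alone.
Castelnuovo's lemma has been connected with a different rank problem, on
entrywise inverses of orthogonal matrices, by \citet{La}.

Two questions remain.  For $m\ge3$ we have not classified the $m$-separable
matrices in $F^{(2m+1)}_{p,m}$.  And for sizes $k_m\le k\le2m$,
Theorem~\ref{thm:generic} is only a local statement, which leaves open what
other families of matrices lie in $F^{(k)}_{p,m}$.

For $m=2$, the three cases of Theorem~\ref{thm:main} also cover $p=6$, by
Theorem~\ref{thm:algebraic}.  Our last example shows that for $m\ge3$ the
assumption $p\ge2m+3$ cannot be weakened.

\begin{example}
  Let $m\ge3$ and $p=2m+2$, and take $\Sigma$ from Theorem~\ref{thm:sech}.
  The set $J=[p]$ is critical, and we use the notation from the proof of
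  Lemma~\ref{lem:critical}.  By \eqref{eq:Lambda}, $\Lambda_jX=XM_j$ for
  some matrix $M_j$.  The vectors $x_i$ are in general position and are all
  eigenvectors of $M_j^\top$, so $\Lambda_j$ is a multiple of the identity.
  Consequently, for \emph{every} subspace $W'\subset\RR^J$ of dimension
  $m+1$ and every $j\in J$, the space $W'\times W'$ meets $\prod_i\ell_i^j$
  in dimension $m+1$.

  Choose $g\ne h$ with $c_gc_h>0$.  For a small angle $\varphi\ne0$, replace
  $x_g$ and $x_h$ by
  \[
  x_g'=x_g\cos\varphi+x_h\sqrt{c_h/c_g}\,\sin\varphi,\qquad
  x_h'=x_h\cos\varphi-x_g\sqrt{c_g/c_h}\,\sin\varphi,
  \]
  and let $W'$ be the column span of the modified matrix $X$.  The space
  $W'\times W'$ is the graph of a matrix $\Sigma'$ close to $\Sigma$.  The
  relation $\sum_ic_ix_ix_i^\top=0$ is preserved, so the sum in
  \eqref{eq:symplectic} vanishes on $W'\times W'$, and $\Sigma'$ is
  symmetric.  For every $j$, the matrix
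  $\Sigma'_{J-j,J-j}-\diag(\delta_i^j:i\ne j)$ has a kernel of dimension
  $m+1$, and thus rank $m$.  Being close to $\Psi^j$, it is positive
  semi-definite.  Hence $\Sigma'\in F^{(2m+1)}_{p,m}$.  No off-diagonal
  minor of $\Sigma'$ vanishes, so $\Sigma'$ is neither in $F_{p,m}$ nor
  $m$-separable.

  Nor is $\Sigma'$ of Loewner type.  The $2m\ge m+3$ points $x_i$ with
  $i\ne g,h$ lie on at most one rational normal curve.  By
  Lemma~\ref{lem:interp}(i), applied to $\Sigma$, this curve exists and
  contains $x_g$ and $x_h$.  It has no three collinear points, so it misses
  $x_g'$.  The dual configuration of $\Sigma'$ on $J-h$ consists of these
  $2m$ points and $x_g'$.  It therefore lies on no rational normal curve,
  which by Lemma~\ref{lem:interp}(i) is impossible for a matrix of Loewner
  type.
\end{example}

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{AR}
T.~W. Anderson and H.~Rubin.
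Statistical inference in factor analysis.
In \emph{Proceedings of the Third Berkeley Symposium on Mathematical
Statistics and Probability}, volume~V, pages 111--150. University of
California Press, 1956.

\bibitem[Antoulas and Anderson(1986)]{AA}
A.~C. Antoulas and B.~D.~O. Anderson.
On the scalar rational interpolation problem.
\emph{IMA J. Math. Control Inform.}, 3:61--88, 1986.

\bibitem[Bolotnikov(2016)]{Bo}
V.~Bolotnikov.
Boundary interpolation by finite Blaschke products.
arXiv:1609.09843, 2016.

\bibitem[Brouwer and Draisma(2011)]{BD}
A.~E. Brouwer and J.~Draisma.
Equivariant Gr\"obner bases and the Gaussian two-factor model.
\emph{Math. Comp.}, 80:1123--1133, 2011.

\bibitem[Donoghue(1974)]{Do}
W.~F. Donoghue.
\emph{Monotone Matrix Functions and Analytic Continuation}.
Springer, 1974.

\bibitem[Draisma(2010)]{Dr}
J.~Draisma.
Finiteness for the $k$-factor model and chirality varieties.
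\emph{Adv. Math.}, 223:243--256, 2010.

\bibitem[Drton et~al.(2007)]{DSS}
M.~Drton, B.~Sturmfels, and S.~Sullivant.
Algebraic factor analysis: tetrads, pentads and beyond.
\emph{Probab. Theory Related Fields}, 138:463--493, 2007.

\bibitem[Drton and Xiao(2009)]{DX}
M.~Drton and H.~Xiao.
Finiteness of small factor analysis models.
arXiv:0908.1736, 2009.

\bibitem[Eisenbud and Popescu(2000)]{EP}
D.~Eisenbud and S.~Popescu.
The projective geometry of the Gale transform.
\emph{J. Algebra}, 230:127--173, 2000.

\bibitem[Griffiths and Harris(1978)]{GH}
P.~Griffiths and J.~Harris.
\emph{Principles of Algebraic Geometry}.
Wiley, 1978.

\bibitem[Its et~al.(1990)]{IIKS}
A.~R. Its, A.~G. Izergin, V.~E. Korepin, and N.~A. Slavnov.
Differential equations for quantum correlation functions.
\emph{Internat. J. Modern Phys. B}, 4:1003--1037, 1990.

\bibitem[Kelley(1935)]{Ke}
T.~L. Kelley.
\emph{Essential Traits of Mental Life}.
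Harvard University Press, 1935.

\bibitem[Landsberg(1996)]{La}
J.~M. Landsberg.
On an unusual conjecture of Kontsevich and variants of Castelnuovo's lemma.
arXiv:alg-geom/9604023, 1996.

\bibitem[Ledermann(1937)]{Le}
W.~Ledermann.
On the rank of the reduced correlational matrix in multiple-factor analysis.
\emph{Psychometrika}, 2:85--93, 1937.

\bibitem[L\"owner(1934)]{Lo}
K.~L\"owner.
\"Uber monotone Matrixfunktionen.
\emph{Math. Z.}, 38:177--216, 1934.

\bibitem[Newman(1964)]{Ne}
D.~J. Newman.
Rational approximation to $|x|$.
\emph{Michigan Math. J.}, 11:11--14, 1964.

\end{thebibliography}

\end{document}
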